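# Nearly Tight Refresh Bounds for Implicit Regularization Enhancement near Curved Manifolds of Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Regularization Enhancement (IRE; Wang et al., 2024) multiplies the learning rate along flat directions by $1+\kappa$. On sharpness-aware minimization (SAM) with small learning rate $\eta$ and radius $\rho$, it speeds up sharpness reduction by this factor for $\kappa\le1/\rho$. That guarantee recomputes the flat subspace at every step, whereas the practical algorithm reuses its estimate. We determine how much of it survives with only $N$ recomputations, or *refreshes*.

Suppose that the manifold of minimizers bends in every tangent direction and that the iterates must stay near it. Then the speed-up takes $\sqrt\kappa+\eta\kappa$ refreshes up to logarithmic factors, and $\Theta(\sqrt\kappa)$ for small $\eta$. There are two obstructions. First, let $\eta$ be below $\rho$ by a logarithmic factor and $N\le\rho^{-1/2}$. No preconditioner that amplifies by $O(1/\rho)$, and by $O(1)$ in the sharp directions when chosen, can gain more than $O(N^2)$. IRE attains this order. Second, once $\eta^2\kappa$ exceeds a logarithm, a stale projector pins the iterate: each refresh allows it to travel only $O(1/(\eta\kappa))$. The curvature hypothesis in the $N^2$ bound is needed, since on saddle-shaped manifolds a rank-one variant can gain $N^4$.

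## 1 Introduction

Near a manifold of minimizers, SAM drifts toward flatter solutions at speed of order $\eta\rho^2$ (Wen et al., 2023). Wang et al. (2024) accelerate this drift by amplifying the update in the bottom eigenspace of the Hessian. Their Theorems 5.5 and 5.6 give a factor $1+\kappa$ for every $\kappa\le1/\rho$.

These theorems spend one eigendecomposition per step. The low cost of practical IRE comes in part from keeping one projector for many steps. In the example that motivates IRE, the minimizers form an affine space, so the tangent projector never goes out of date. On a curved manifold it does, and its error is amplified by $\kappa$. We ask how much acceleration a given number of refreshes can buy.

**Our contributions** concern both standard and average SAM, with $\kappa=O(1/\rho)$ and iterates near the manifold.

- **Few refreshes suffice.** About $\sqrt\kappa+\eta\kappa$ refreshes preserve the whole accelerated trajectory. At $\kappa=1/\rho$ and $\eta\asymp\rho^2$, this reduces the number of eigendecompositions from $\rho^{-3}$ to $\rho^{-1/2}$.
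- **An $N^2$ speed limit.** If the manifold bends in every direction and $\eta$ is small, a general class of adaptive preconditioners with $N$ refreshes gains at most $O(N^2)$. IRE is optimal in this class.
- **Pinning.** On such manifolds, if $\eta^2\kappa$ exceeds a logarithm and $N\ll\eta\kappa$, IRE barely moves during the time in which plain SAM makes constant progress.
- **The role of curvature.** The obstructions to following SAM's trajectory persist under weaker conditions that allow saddles. The $N^2$ limit for general preconditioners does not.

### 1.1 Related works

**Dynamics near minimizers.** Blanc et al. (2020) and Li et al. (2022) describe noise-driven drift along the manifold. Wen et al. (2023) identify the drift of SAM. We borrow their gradient expansion and their excursion argument, both also used by Wang et al. (2024). Li et al. (2025) project along preconditioned flows and show that a preconditioner changes the implicit regularizer. Pinning is an effect of this kind, and our projection is a variant of theirs. We need estimates that remain uniform as the condition number diverges and the preconditioner jumps.

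**Acceleration along flat directions.** Zhu et al. (2026) develop flat-direction enhancement for language models. Lu et al. (2026) analyze momentum in river valleys. Chen et al. (2026) document rapid Hessian rotation and conjecture that it limits second-order methods. Our bounds quantify the cost of the slower rotation caused by travel along the manifold.

**Stale curvature.** Doikov et al. (2023) prove upper bounds for finding stationary points with lazy Hessians. Eschenhagen et al. (2025) study stale eigenbases in Shampoo. We know of no earlier lower bound on the refreshes needed to accelerate implicit regularization.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $z$ on the manifold $\mathcal M$, let $Q_z$ be the tangent projector and $Q_z^\perp=I-Q_z$. Near $\mathcal M$, let $\pi$ be the nearest-point map and $Q(\theta)=Q_{\pi(\theta)}$. The second fundamental form is extended to all vectors by $\mathrm{II}_z(u,v)=\mathrm{II}_z(Q_zu,Q_zv)$. The Riemannian gradient is $\nabla_{\mathcal M}$. Throughout,
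$$k=1+\kappa,\qquad h=\eta\rho^2 .$$

## 2 An Illustrative Example of the Two Obstructions

This section is heuristic and is not used in the proofs. Let $\mathcal L(u,w)=a(u)(w-u^2/2)^2$, with $a>0$ and $a'(0)<0$. SAM drifts to the right along the parabola at speed of order $h$. Freeze the projector at the origin, so that gradients are multiplied by $D=\mathrm{diag}(k,1)$.

**The valley leaves the amplified direction.** In the metric $D^{-1}$, the drift obeys $(1/k+u^2)\dot u\asymp h$. Covering a distance $1/N$ takes about $(1/k+1/N^2)/(Nh)$ steps. The speed-up is therefore about $\min\{k,N^2\}$.

**Oscillation pulls the iterate back.** The dominant part of the gradient is parallel to $(-u,1)$. A step thus has the form $(u,w)\mapsto(u(1-k\epsilon),w+\epsilon)$ with $|\epsilon|\asymp\eta\rho$. It multiplies $ue^{kw}$ by
$$(1-k\epsilon)e^{k\epsilon}\approx1-k^2\epsilon^2/2,$$
whichever sign $\epsilon$ has. This contraction cancels the forward speed $kh$ at $u\asymp1/(\eta k)$.

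## 3 A Framework for Lazy Refreshes

The base gradient is one of
$$\text{average SAM: } g_t=\nabla\mathcal L(\theta_t+\rho\xi_t),\qquad \text{standard SAM: } g_t=\nabla\mathcal L_{i_t}\Big(\theta_t+\rho\frac{\nabla\mathcal L_{i_t}(\theta_t)}{|\nabla\mathcal L_{i_t}(\theta_t)|}\Big).$$
Here $\xi_t$ is uniform on the unit sphere and $i_t$ is a uniform data index, drawn independently at each step. We study
$$\theta_{t+1}=\theta_t-\eta D_tg_t .$$

**Definition 3.1.** An *$N$-refresh method with gain $k$* sets the symmetric matrix $D_t$ at most $N$ times, including time $0$, and keeps it fixed in between. The times and matrices may depend on the entire past and on full knowledge of the loss. A matrix $D$ set at time $s$ must satisfy
$$I\preceq D\preceq kI,\qquad \|Q(\theta_s)^\perp DQ(\theta_s)^\perp\|\le B,$$
where $B\ge2$ is a fixed constant. The steps between consecutive refreshes form a *phase*.

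The last inequality makes $\eta$ the learning rate in the sharp directions, up to a constant. It is imposed only when $D$ is chosen.

*Lazy IRE* takes $D=I+\kappa P(\theta_s)$. Here $P(\theta)$ projects onto the bottom $\dim\mathcal M$ eigenvectors of $\nabla^2\mathcal L(\theta)$.

## 4 Theoretical Guarantees and Limits for Lazy IRE

### 4.1 Theoretical setups

We use the setting of Wang et al. (2024).

**Assumption 4.1.** The loss $\mathcal L$ is $C^4$ on $\mathbb R^p$. Its minimizers form a submanifold $\mathcal M$ of codimension $m$, with $1\le m<p$, and the Hessian has rank $m$ on $\mathcal M$.

For standard SAM, also $\mathcal L=\frac1n\sum_i\mathcal L_i$ with $\mathcal L_i=l_i\circ f_i$ and $l_i,f_i\in C^4$. Moreover, $\mathcal M=\{f_i=y_i\ \forall i\}$, $l_i'(y_i)=0<l_i''(y_i)$, and the $\nabla f_i$ are independent on $\mathcal M$. When $f_i=y_i$, the perturbation direction is taken to be $\nabla f_i/|\nabla f_i|$.

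**Sharpness flow.** Let $S=\mathrm{Tr}\nabla^2\mathcal L/(2p)$ for average SAM and $S=\mathrm{Tr}\nabla^2\mathcal L/2$ for standard SAM. Fix $\zeta_0\in\mathcal M$ and $\tau_0>0$, and let $\dot\zeta=-\nabla_{\mathcal M}S(\zeta)$ with $\zeta(0)=\zeta_0$. SAM covers flow time $\tau_0$ in $\tau_0/h$ steps. The full IRE speed-up corresponds to
$$T_*=\lfloor\tau_0/(kh)\rfloor .$$

**The tube.** Choose any $\Lambda\ge\log((1+\tau_0)/h)$, for instance this logarithm itself. Put
$$\omega=\eta\Lambda+\rho,\qquad d=\begin{cases}C_0\rho\sqrt\omega&\text{for average SAM},\\ C_0\rho\eta\Lambda&\text{for standard SAM},\end{cases}$$
where $C_0$ is a sufficiently large constant. The *tube* is $\{\mathrm{dist}(\theta,\mathcal M)\le d\}$. For logarithmic $\Lambda$ it is within a logarithm of the tube of Wang et al., or narrower. The exception is average SAM with $\rho\gg\eta$, where it is wider.

We always assume that $1\le k\le2/\rho$, that $\omega$ is sufficiently small, that $\pi(\theta_0)=\zeta_0$, and that $|\theta_0-\zeta_0|\le d/2$. Constants, including those in $O(\cdot)$ and $\lesssim$, may depend on the loss and other fixed data. They never depend on $\eta,\rho,k,N,\Lambda$.

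**Curvature.** The lower bounds use one of three conditions at $\zeta_0$.

- **(C1)** $\mathrm{II}(v,v)\ne0$ for every tangent $v\ne0$.
- **(C2)** $\mathrm{II}(v,\cdot)\ne0$ for every tangent $v\ne0$.
- **(C3)** $\mathrm{II}(\nabla_{\mathcal M}S,\nabla_{\mathcal M}S)\ne0$.

Condition (C1) implies (C2), and it is compatible with overparameterization. Take $f_i(W)=\sum_ja_j\varphi(\langle w_j,x_i\rangle)$ with fixed $a_j>0$, $\varphi''>0$, and inputs that span the input space. Under Assumption 4.1, every tangent $v\ne0$ satisfies
$$\Big\langle\sum_i\nabla f_i,\mathrm{II}(v,v)\Big\rangle=-\sum_i\nabla^2f_i[v,v]<0 .$$
So (C1) holds for these softplus and quadratic networks at any width.

### 4.2 Theoretical results

The table summarizes the results. The theorems give the full parameter ranges.

| Method | Hypothesis | Conclusion | Theorem |
|---|---|---|---|
| Lazy IRE | no curvature condition | $N\gg\sqrt k+\eta\Lambda k$ suffices | 4.2 |
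| Any $N$-refresh method | (C1) | speed-up $O(N^2+\eta\Lambda kN)$ | 4.3 |
| Lazy IRE | (C2), $\eta^2k\gg\Lambda$ | displacement $O(N/(\eta k))$ | 4.4 |
| Lazy IRE | (C3), $\eta\Lambda\sqrt k\ll1$ | tracking needs $N\gg\sqrt k$ | 4.6 |
| Rank-one IRE | a field with $\mathrm{II}(v,v)=0$, small $\eta$ | $N\gg k^{1/4}$ suffices along $v$ | 4.7 |

#### 4.2.1 Lazy IRE: full acceleration from few refreshes

**Theorem 4.2.** Let $N\le k$, and suppose that
$$\varepsilon=\frac{k}{N^2}+\frac{\eta\Lambda k}{N}+\sqrt\omega$$
is sufficiently small. Run lazy IRE with a refresh every $\lceil T_*/N\rceil$ steps. With probability at least $1-e^{-\Lambda}$, for all $t\le T_*$, the iterate lies in the tube and
$$|\theta_t-\zeta(kht)|\le C\varepsilon .$$

The proof is in Appendix B.

#### 4.2.2 General preconditioners: an $N^2$ speed limit

**Theorem 4.3.** Assume (C1) and fix $r>0$. Consider any $N$-refresh method with gain $k$ and $N\le\sqrt k$. The probability that it reaches distance $r$ from $\theta_0$ within $T$ steps, without leaving the tube, is at most
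$$C\big(N\sqrt{hT}+(1+\eta\Lambda k)NhT+\eta\big).$$
In particular, success with probability $1/2$ requires
$$T\ge\frac{c}{h\,(N^2+\eta\Lambda kN)} .$$

Any fixed reduction of $S$ requires a fixed displacement. The bound therefore covers every route to a flatter minimum inside the tube. The proof is in Appendix C.

#### 4.2.3 Stale projectors: pinning at distance $O(1/(\eta k))$

**Theorem 4.4.** Assume (C2). There are $r,c,C>0$ such that the following holds if $\eta^2k\ge C\Lambda$ and $\eta\Lambda^3\le c$. Run lazy IRE with any adaptive refresh schedule. With probability at least $1-e^{-\Lambda}$, for all $t\le e^\Lambda$ up to and including the first exit from the ball $B(\theta_0,r)$, the iterate lies in the tube and
$$|\theta_t-\theta_s|\le\frac{C}{\eta k},$$
where $s$ is the last refresh before $t$. On this event, $N\le c\eta k$ refreshes give total displacement at most $CN/(\eta k)$ throughout the first $e^\Lambda$ steps.

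The proof is in Appendix D. Since $e^\Lambda\ge\tau_0/h$, plain SAM covers the whole flow line within this horizon. Stale amplification can thus suppress the regularization it was meant to enhance.

**Corollary 4.5.** Assume (C1), $\nabla_{\mathcal M}S(\zeta_0)\ne0$, and $\eta\Lambda^3\le c$. Say that a method *succeeds* if, with probability at least $1/2$, it lowers $S\circ\pi$ by $\frac12[S(\zeta_0)-S(\zeta(\tau_0))]$ without leaving the tube.

(i) For $k\ge C$, the least number $N_*$ of refreshes with which lazy IRE succeeds in $T_*$ steps satisfies
$$c\Lambda^{-2}(\sqrt k+\eta k)\le N_*\le C(\sqrt k+\eta\Lambda k).$$
If $\eta\Lambda\sqrt k\le1$, then $N_*=\Theta(\sqrt k)$.

(ii) Let $\eta\Lambda\le\rho$ and $C\le N\le\rho^{-1/2}$. The least number of steps in which an $N$-refresh method with gain $2/\rho$ succeeds is $\Theta(1/(hN^2))$. Lazy IRE with $k=cN^2$ attains this order.

*Proof.* The upper bounds follow from Theorem 4.2. The lower bound in (ii) is Theorem 4.3 with $k=2/\rho$.

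For (i), Theorem 4.3 gives $N_*\gtrsim\min\{\sqrt k,1/(\eta\Lambda)\}$. If $\eta^2k\le C\Lambda$, this is at least a constant times $\sqrt k\Lambda^{-3/2}$, while $\sqrt k+\eta k\lesssim\sqrt{k\Lambda}$. Otherwise Theorem 4.4 gives $N_*\gtrsim\eta k\ge\sqrt k$. ∎

#### 4.2.4 Saddle-shaped manifolds: an $N^4$ acceleration

To follow SAM's own trajectory, IRE needs $N\gg\sqrt k$ even without (C1).

**Theorem 4.6.** Assume (C3). For every $A>0$ there is $\varepsilon>0$ with the following property. Let $k\ge2$, $N\le A\sqrt k$, and $\omega\sqrt k\le\varepsilon$. For lazy IRE with any schedule of at most $N$ refreshes, the probability that $\theta_t$ lies in the tube and within $\varepsilon$ of $\zeta(kht)$ for all $t\le T_*$ is at most $e^{-\Lambda}$.

A different trajectory can be much cheaper.

**Theorem 4.7.** Let $v$ be a $C^1$ unit tangent field near $\zeta_0$ with $\mathrm{II}(v,v)=0$. Let $\zeta^v$ solve $\dot\zeta^v=-\langle\nabla_{\mathcal M}S,v\rangle v$ from $\zeta_0$, staying in the domain of $v$ on $[0,\tau_0]$. Every $\lceil T_*/N\rceil$ steps, set $D=I+\kappa vv^\top$ with $v=v(\pi(\theta_s))$. If $N^2\le k$ and
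$$\varepsilon=\frac{k}{N^4}+\frac{\eta\Lambda k}{N^2}+\frac1N+\sqrt\omega$$
is sufficiently small, then the conclusion of Theorem 4.2 holds with $\zeta^v$ in place of $\zeta$.

Suppose that $\langle\nabla_{\mathcal M}S,v\rangle\ne0$ at $\zeta_0$ and $\eta\Lambda\le\rho$. For large $N$, taking $k=cN^4\le2/\rho$ then gives a constant sharpness reduction in $O(1/(hN^4))$ steps.

An example is $\mathcal L(x)=(x_3-x_1x_2)^2$ with $v\propto(1,0,x_2)$, started at $x_1\ne0$. It satisfies (C2), so (C2) cannot replace (C1) in Theorem 4.3. Theorems 4.6 and 4.7 are proved in Appendices E and B.

## 5 Conclusion

Under (C1), the IRE speed-up needs about $\sqrt\kappa+\eta\kappa$ refreshes. The first term comes from the bending of the manifold and, for small $\eta$, binds every method in Definition 3.1. The second comes from SAM's own oscillation acting through a stale projector.

Our bounds leave logarithmic gaps when $\eta\Lambda\sqrt k>1$, and we have not shown that the term $\eta\Lambda kN$ in Theorem 4.3 is necessary. Momentum is not covered. The upper bound for IRE uses the spectral projector of Wang et al.'s theory and does not cover their diagonal mask.

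# Appendix

## A Preliminary Lemmas

We work in a fixed compact neighborhood $\mathcal K$ of the relevant flow line. Locally, $\mathcal M$ is a regular zero set of $m$ components of $\nabla\mathcal L$. Hence it is $C^3$, and $Q(\cdot)$ is $C^2$ near it. For $z\in\mathcal M$ near $\mathcal K$ and $z'\in\mathcal M$,
$$|Q_z^\perp(z'-z)|\lesssim|z'-z|^2,\qquad Q_z^\perp(z'-z)=\tfrac12\mathrm{II}_z(z'-z,z'-z)+O(|z'-z|^3),\tag{1}$$
$$\partial Q(z)[u]\,Q_zv=\mathrm{II}_z(u,v).\tag{2}$$
The Hessian's spectral gap gives $\|P(\theta)-Q(\theta)\|\lesssim\mathrm{dist}(\theta,\mathcal M)$. We repeatedly use
$$\eta\rho\le d\lesssim\rho\sqrt\omega,\qquad kd\lesssim\sqrt\omega,\qquad k^2h\lesssim\eta .$$
In particular, lazy IRE satisfies Definition 3.1 in the tube, because $1+Ckd^2\le2$. A bar denotes conditional expectation over the current step.

**Lemma A.1 (SAM gradients).** Let $x=\theta-\pi(\theta)$, $|x|\le\rho$, and $Q=Q(\theta)$. Put $F=|x|$ for average SAM and $F=\rho$ for standard SAM. Then
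$$|g|\lesssim\rho,\qquad|Qg|\lesssim\rho^2,\qquad|\bar g|\lesssim F+\rho^2,\qquad\langle\bar g,x\rangle\ge|x|(cF-C\rho^2),$$
$$Q\bar g=\rho^2\nabla_{\mathcal M}S(\pi(\theta))+O(F|x|+\rho^3).$$
In the tube, for every normal vector $e$ at $\pi(\theta)$,
$$d|\bar g|\lesssim\rho^2\omega,\qquad Q\bar g=\rho^2\nabla_{\mathcal M}S(\pi(\theta))+O(\rho^2\omega),\qquad\mathbb E\langle g,e\rangle^2\gtrsim\rho^2|e|^2.\tag{3}$$

*Proof.* Write $g=\nabla\tilde{\mathcal L}(\theta+\rho\xi)$, where $\tilde{\mathcal L}$ is $\mathcal L$ or $\mathcal L_i$ and $|\xi|=1$. Expanding at $\pi(\theta)$,
$$g=\nabla^2\tilde{\mathcal L}\,(x+\rho\xi)+\tfrac12\nabla^3\tilde{\mathcal L}[x+\rho\xi,x+\rho\xi]+O(\rho^3).$$
Since $\nabla\tilde{\mathcal L}$ vanishes on $\mathcal M$, we have $Q\nabla^2\tilde{\mathcal L}=0$. This gives the first two bounds.

For average SAM, the rest follows from $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I/p$, and positivity of the Hessian on the normal space.

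For standard SAM, $\nabla^2\mathcal L_i=\mu_ie_ie_i^\top$ on $\mathcal M$, where $\mu_i>0$ and $e_i=\nabla f_i/|\nabla f_i|$. We have $\xi=\epsilon_ie_i+O(|x|)$ for a sign $\epsilon_i$ with $\epsilon_i\langle e_i,x\rangle\ge|\langle e_i,x\rangle|-C|x|^2$. Thus
$$g=\mu_i(\langle e_i,x\rangle+\rho\epsilon_i)e_i+O(\rho^2).$$
The $e_i$ span the normal space, which gives the bound on $\langle\bar g,x\rangle$. Differentiating $\nabla^2\mathcal L_i$ along $\mathcal M$ gives $Q\nabla^3\mathcal L_i[e_i,e_i]=\nabla_{\mathcal M}\mu_i$. Since $\mu_i=\mathrm{Tr}\nabla^2\mathcal L_i$, averaging yields the formula for $Q\bar g$.

In both cases, (3) follows by substituting $|x|\le d\ll\rho$. ∎

The next lemma projects onto $\mathcal M$ in the metric of the preconditioner. For $I\preceq D\preceq kI$, put $\|u\|_*=|D^{-1/2}u|$, so that $\|u\|_*\le|u|\le\sqrt k\|u\|_*$.

For $\theta$ in the tube, let $z$ be a measurably chosen $\|\cdot\|_*$-nearest point of $\mathcal M$. Then $\nu=D^{-1}(\theta-z)$ is normal at $z$, and
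$$|\nu|\le\|\theta-z\|_*\le d,\qquad|\theta-z|\le\sqrt k\,d .$$
Define $z^+,\nu^+$ in the same way for $\theta^+=\theta-\eta Dg$, and let $\delta=z^+-z$.

**Lemma A.2 (One step).** Suppose that $|\theta-z|\lesssim\lambda d$ with $1\le\lambda\le\sqrt k$. The choice $\lambda=\sqrt k$ is always allowed. With $\sigma^2=1+\lambda^2\omega$:

(a) $\|\delta\|_*\lesssim h\sqrt k\,\sigma$ and $|Q_z^\perp\delta|\lesssim|\delta|^2\lesssim h\eta\sigma^2$.

(b) $Q_zD^{-1}\bar\delta=-\eta Q_z\bar g+O(d|\bar\delta|+h\eta\sigma)$.

(c) $Q_zD^{-1}\bar\delta=-h\nabla_{\mathcal M}S(z)+O(d|\bar\delta|+h\lambda\omega)$.

(d) $\|\bar\delta\|_*^2=-h\langle\nabla_{\mathcal M}S(z),\bar\delta\rangle+O(\sqrt\omega\|\bar\delta\|_*^2+h\sqrt k\lambda\omega\|\bar\delta\|_*)$. Hence $\|\bar\delta\|_*\lesssim h\sqrt k(1+\lambda\omega)$.

*Proof.* Lemma A.1 gives $|Q_zg|\lesssim\rho^2+\lambda d\rho\lesssim\rho^2\sigma$. By minimality of $z^+$ and (1),
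$$\|\delta\|_*^2\le2\langle\nu-\eta g,\delta\rangle\le2\eta|Q_zg||\delta|+C(d+\eta\rho)|\delta|^2 .$$
The last term is $O(kd)\|\delta\|_*^2$ and can be absorbed. This proves (a). Since $\sigma\lesssim\sqrt k$, it also gives $\|\delta\|_*\lesssim hk\lesssim\eta\rho$.

The exact identity $D^{-1}\delta=-\eta g+\nu-\nu^+$ now shows that $|\nu^+-\nu|\lesssim\eta\rho$. Applying $Q_z$ to it,
$$Q_zD^{-1}\delta+\eta Q_zg=(Q_{z^+}-Q_z)\nu^+=\partial Q(z)[\delta]\nu+O(d|\delta|^2+\eta\rho|\delta|).$$
The first term is linear in $\delta$. The remainder is $O(\eta\rho|\delta|)=O(h\eta\sigma)$. Taking expectations proves (b).

By (3) and $\|Q_z-Q(\theta)\|\lesssim\lambda d$,
$$Q_z\bar g=\rho^2\nabla_{\mathcal M}S(z)+O(\rho^2\lambda\omega).\tag{4}$$
Together with $\eta\sigma\lesssim\lambda\omega$, this proves (c).

For (d), take the inner product of (c) with $\bar\delta$. The omitted normal contribution is at most $|Q_z^\perp\bar\delta|\,\|\bar\delta\|_*$, and $\eta\sigma^2\lesssim\sqrt k\lambda\omega$. ∎

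Along a run, $z_t$ and $\|\cdot\|_*$ refer to the current phase. At a refresh the metric changes, so the projection makes a *jump*, of size at most $2\sqrt kd$.

If $D=I+\kappa P$ for an orthogonal projector $P$, then $\theta-z=\nu+\kappa P\nu$, so
$$|\theta-z|\le d\,(1+k\|Q_z^\perp P\|).\tag{5}$$
Suppose that $\|Q(\theta_s)^\perp P\|\lesssim d$ at a refresh. Then $|\theta_s-z_s|\le d+Ckd(d+|\theta_s-z_s|)$, and therefore
$$|\theta_s-z_s|\le2d.\tag{6}$$

**Lemma A.3 (Staying in the tube).** Let $D_t=I+\kappa P_t$ with adapted orthogonal projectors $P_t$. There is $c_1>0$ such that, with probability at least $1-e^{-2\Lambda}$, none of the first $e^\Lambda$ steps leaves the tube as long as the steps start in $\mathcal K$ and satisfy $k\|Q(\theta_t)^\perp P_t\|^2\le c_1$.

*Proof.* Constants in this proof do not depend on $C_0$. Let $\Delta=-\eta Dg$. Lemma A.1 gives $|\Delta|\lesssim\eta\rho\sqrt k$ and
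$$Q^\perp\Delta=-\eta Q^\perp g-\eta(\kappa Q^\perp PQ^\perp)g+O(\eta\rho^{3/2}).$$
The matrix in parentheses has norm at most $c_1$.

The point $\pi(\theta)+Q\Delta$ is within $C|\Delta|^2\lesssim\eta^2\rho$ of $\mathcal M$. Hence
$$\mathrm{dist}(\theta^+,\mathcal M)^2\le|x|^2+Y,\qquad Y=2\langle x,\Delta\rangle+C\eta^2\rho^2,\qquad|Y|\lesssim\eta\rho d .$$
For small $c_1$, we have $\mathbb E\langle x,\Delta\rangle\le-\eta|x|(cF-C\rho^{3/2})$. If $d/2\le|x|\le d$ and $C_0$ is large, this gives $\bar Y\le-cC_0\eta^2\rho^2\Lambda$ for both variants. Lemma F.2 with $W=d^2/4$ bounds the exit probability by $e^{2\Lambda-cC_0\Lambda}\le e^{-2\Lambda}$. ∎

## B Proofs of Theorems 4.2 and 4.7

For Theorem 4.2, put $\Pi(z)=Q_z$ and $\alpha=1$. For Theorem 4.7, put $\Pi=vv^\top$ and $\alpha=2$. In both cases,
$$\|Q_{z'}^\perp\Pi(z)\|\lesssim|z'-z|^\alpha+|(I-\Pi(z))(z'-z)|.\tag{7}$$
For $\alpha=1$ this is Lipschitz continuity. For $\alpha=2$, (2) gives $Q_{z'}^\perp v(z)=-\mathrm{II}_z(z'-z,v)+O(|z'-z|^2)$, and we use $\mathrm{II}(v,v)=0$.

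Set $a=N^{-\alpha}$ and $\lambda=ka$. The hypotheses give
$$1\le\lambda\le\sqrt k,\qquad ka^2+\lambda\omega+1/N\lesssim\varepsilon,\qquad\sigma^2\lesssim\lambda\le k/N .$$
Stop the process when it leaves the tube, leaves $\mathcal K$, or violates
$$\|z_t-z_s\|_*\le\frac{C_1}{N\sqrt k}\tag{8}$$
in a phase that began at $s$. Here $C_1=(\tau_0+1)(G_0+1)+1$, where $G_0$ bounds $|\nabla_{\mathcal M}S|$ near $\mathcal K$.

**Step I. The projector stays accurate.** By (6), $\|P-\Pi(z_s)\|\lesssim d$. Since $|(I-P)u|\le\|u\|_*$, (7) and (8) give
$$\|Q_{z_t}^\perp P\|\lesssim d+N^{-\alpha}+\frac1{N\sqrt k}\lesssim a .$$
By (5), $|\theta_t-z_t|\lesssim\lambda d$, and so $\|Q(\theta_t)^\perp P\|\lesssim a$. Lemmas A.2 and A.3 both apply. In particular, the tube is not left, except with probability $e^{-2\Lambda}$.

**Step II. Bound (8) is not violated.** For small $\varepsilon$, Lemma A.2(d) gives $\|\bar\delta_t\|_*\le(G_0+1)h\sqrt k$. A phase has at most $(\tau_0+1)/(khN)$ steps, so the conditional means contribute at most $(C_1-1)/(N\sqrt k)$.

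By Lemma F.1, the martingale part has squared $\|\cdot\|_*$-norm at most
$$C\Lambda h\sigma^2/N\lesssim\frac{\eta\Lambda}{N^2k}.$$
This is below the remaining allowance.

**Step III. The drift.** Let $G=Q_zD^{-1}Q_z$, acting on the tangent space. Then $\|G^{-1}\|\le k$. For tangent $u$,
$$GQ_zDu=u-(Q_zD^{-1}Q_z^\perp)(Q_z^\perp Du)=u+O(ka^2|u|).$$
Therefore $G^{-1}u=Du+O(k\varepsilon|u|)$.

Lemma A.2(a,c) gives $GQ_z\bar\delta=-h\nabla_{\mathcal M}S(z)+O(h\varepsilon)$. Also $D/k=\Pi(z_t)+O(1/N)$. Hence
$$\bar\delta_t=-kh\,\Pi(z_t)\nabla_{\mathcal M}S(z_t)+O(kh\varepsilon).$$
By Lemma F.1, the martingale part over the whole run is $O(\sqrt{T_*\Lambda h\eta\sigma^2})=O(\sqrt{\eta\Lambda})$. The jumps total $O(N\lambda d)=O(\sqrt\omega)$.

The field $\Pi\nabla_{\mathcal M}S$ is Lipschitz, so the discrete Grönwall inequality gives tracking error $O(\varepsilon)$. This also rules out an exit from $\mathcal K$. The total failure probability is at most $3e^{-2\Lambda}\le e^{-\Lambda}$. ∎

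For plain SAM, take $k=\lambda=1$ and $P=0$. Lemma A.2 gives $\bar\delta=-h\nabla_{\mathcal M}S+O(h\omega)$. Lemma A.3 and the same final step then recover its speed $h$.

## C Proof of Theorem 4.3

We may shrink $r$. By (C1) and (1), we then have
$$|Q_z^\perp(z'-z)|\ge c|z'-z|^2\qquad\text{for }z,z'\in\mathcal M\cap B(\zeta_0,2r).\tag{9}$$
Stop at time $T$, on leaving the tube, or on reaching distance $r$, whichever comes first. All sums run up to this time. Each step has length $O(\eta k\rho)=O(\eta)$, so the overshoot is negligible. We use Lemma A.2 with $\lambda=\sqrt k$, for which $\sigma^2\lesssim1+\eta\Lambda k$.

**Step I. Success needs a long path in the preconditioner's metric.** Define
$$Z=\sum_j\Big\|\sum_{t\in\text{phase }j}\delta_t\Big\|_* .$$
Consider a successful run. Let phase $j$ run from $s$ to $s'$, and put $u_j=\pi(\theta_{s'})-\pi(\theta_s)$. Definition 3.1 gives $|Q(\theta_s)^\perp u|\le\sqrt B\|u\|_*$ for all $u$. By (9),
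$$c|u_j|^2\le\sqrt B\Big(\Big\|\sum_{t\in\text{phase }j}\delta_t\Big\|_*+4d\Big).$$
Since $\sum_j|u_j|\ge r/2$, we have $\sum_j|u_j|^2\ge r^2/(4N)$. Moreover, $N^2d\le kd$ is small. Thus success implies $Z\ge c/N$.

**Step II. The sharpness drop bounds that length.** By Lemma A.2(a),
$$\mathbb E[S(z^+)-S(z)]=\langle\nabla_{\mathcal M}S(z),\bar\delta\rangle+O(h\eta\sigma^2).$$
Lemma A.2(d) and Young's inequality then give, conditionally on the past,
$$\|\bar\delta\|_*^2\le2h\,\mathbb E[S(z)-S(z^+)]+Ch^2\sigma^4 .$$
The differences of $S$ telescope, apart from jumps totalling $O(N\sqrt kd)=O(1)$. Hence
$$\mathbb E\sum_t\|\bar\delta_t\|_*^2\lesssim h+Th^2\sigma^4,\qquad\mathbb E\sum_t\|\bar\delta_t\|_*\lesssim\sqrt{hT}+hT\sigma^2 .$$

Let $M_j=\sum_{t\in\text{phase }j}D_t^{-1/2}(\delta_t-\bar\delta_t)$. Membership in a phase is decided before the step, so the summands are orthogonal. Thus $\sum_j\mathbb E|M_j|^2\lesssim Th^2k\sigma^2$, and
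$$\sum_j\mathbb E|M_j|\lesssim\sqrt{NTh^2k\sigma^2}\le hT\sigma^2+Nhk .$$
It follows that $\mathbb EZ\lesssim\sqrt{hT}+hT\sigma^2+Nhk$. Markov's inequality and $N^2hk\le k^2h\lesssim\eta$ finish the proof. ∎

## D Proof of Theorem 4.4

Let $A$ be a large constant, chosen below. Implied constants in this proof do not depend on $A$. Put
$$R=\frac A{\eta k},\qquad\lambda=kR=\frac A\eta,\qquad b=\eta kR\rho=A\rho,\qquad\gamma=\Lambda(kR^2+\sqrt\omega).$$
The hypotheses imply $\rho\le\eta$, so $\omega\le2\eta\Lambda$. Once $A$ is fixed, they make $\gamma$ as small as we wish. We also have
$$1\le\lambda\le\sqrt k,\qquad R\le kR^2,\qquad1/\lambda\le\sqrt\omega,\qquad d/R\le kd\lesssim\sqrt\omega,\qquad khA=b^2/R .$$

Consider a phase starting at $s$, with projector $P$. By (6), $\|P-Q_{z_s}\|\lesssim d$. Define
$$u=z-z_s,\qquad q=P(\theta-z)=kP\nu,\qquad V=|u|^2-|q|^2 .$$
Stop when $|u|>2R$, when the tube is left, or when $B(\theta_0,r)$ is left.

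Before this time, $\|P-Q_z\|\lesssim R$. So $|P\nu|\lesssim Rd$, $|\theta-z|\lesssim\lambda d$, and $\|P-Q(\theta)\|\lesssim R$. Lemmas A.2 and A.3 therefore apply, with $\sigma\lesssim\lambda\sqrt\omega$ and $\lambda\omega\lesssim A\Lambda$. Together with (3) and (4), they give
$$|q|\lesssim R\sqrt\omega,\qquad|\delta|^2\lesssim b^2\omega,\qquad|\bar\delta|\lesssim\frac{\Lambda b^2}R,\qquad|Q_z\bar g|+\lambda d|\bar g|\lesssim\rho^2A\Lambda.\tag{10}$$

**Step I. The mean step.** We have $kD^{-1}=I+\kappa(I-P)$ and $|Q_z(I-P)\bar\delta|\lesssim R^2|\bar\delta|+R|Q_z^\perp\bar\delta|$. Multiplying Lemma A.2(b) by $k$ yields
$$\bar\delta+\eta kQ_z\bar g=O\big((kR^2+kd)|\bar\delta|+kh\eta\sigma+\lambda b^2\omega\big)=O(\gamma b^2/R).\tag{11}$$

**Step II. Its radial component.** Write $Q_z=Q(\theta)-\partial Q(z)[\theta-z]+O(\lambda^2d^2)$. Use $|Q(\theta)\bar g|\lesssim\rho^2$, identity (2), and $\theta-z=\nu+\kappa P\nu$ with $\nu$ normal. This gives
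$$\langle u,Q_z\bar g\rangle=-\kappa\langle\mathrm{II}_z(u,P\nu),\bar g\rangle+O(R\rho^2+R\lambda^2d^2|\bar g|).$$
By symmetry of $\mathrm{II}$, the inner product on the right equals $\langle Q_zP\nu,\partial Q(z)[u]\bar g\rangle$. Here
$$\partial Q(z)[u]=Q_z-P+O(R^2+d),\qquad Q_zP\nu=P\nu+O(R^2d).$$
Consequently,
$$\langle\mathrm{II}_z(u,P\nu),\bar g\rangle=-\langle P\nu,P\bar g\rangle+O\big(Rd|Q_z\bar g|+Rd(R^2+d)|\bar g|\big).$$
Replacing $\kappa$ by $k$ costs at most $CRd|\bar g|\lesssim R\rho^2$. By (10),
$$\langle u,Q_z\bar g\rangle=\langle q,P\bar g\rangle+O\big(R\rho^2(1+A\gamma)\big).$$
Combining this with (11),
$$\langle u,\bar\delta\rangle=-\eta k\langle q,P\bar g\rangle+O\big(b^2(A^{-1}+\gamma)\big).\tag{12}$$

**Step III. Cancellation.** The increment of $q$ is exactly $\Delta q=-\eta kPg-P\delta$. Thus
$$\Delta V=2\langle u,\delta\rangle+2\eta k\langle q,Pg\rangle+2\langle q,\delta\rangle+|\delta|^2-|\Delta q|^2 .$$
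By (12), the leading parts of the first two terms cancel in expectation. With (10), this leaves
$$\mathbb E\Delta V=-\mathbb E|\Delta q|^2+O\big(b^2(A^{-1}+\gamma)\big).$$

Suppose that $V\ge R^2$, so $|u|\ge R$. For small $r$, (C2) and (2) give $\|Q_z-Q_{z_s}\|\gtrsim R$, and hence $\|P-Q(\theta)\|\gtrsim R$. These projectors have equal rank, so some unit $e$ in the range of $P$ has $|Q(\theta)^\perp e|\gtrsim R$.

Now $|Pg|\ge|\langle Q(\theta)^\perp e,g\rangle|-C\rho^2$, and $\rho/R\le2/\lambda$ is small. By (3), $\mathbb E|Pg|^2\gtrsim R^2\rho^2$, so $\mathbb E|\Delta q|^2\gtrsim b^2$. Choosing $A$ large and then $\gamma$ small gives
$$\mathbb E\Delta V\le-cb^2\qquad\text{whenever }V\ge R^2 .$$

**Step IV. No escape.** We have $|Pg|\lesssim R\rho$, so $|\Delta q|\lesssim b\lesssim\eta R$. By (10), $|\Delta V|\lesssim Rb\sqrt\omega$. Every refresh resets $V$ to a nonpositive value.

At a first time with $|u|>2R$, we still have $|q|\le R$, so $V>3R^2$. Lemma F.2 with $W=R^2$ bounds the probability of this event by $e^{2\Lambda-c/\omega}\le e^{-2\Lambda}$. Lemma A.3 gives the same bound for leaving the tube. Outside these two events,
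$$|\theta_t-\theta_s|\le2R+O(\lambda d)\le3R .$$
Summing over phases gives the last assertion. ∎

## E Proof of Theorem 4.6

Shrink $\tau_0$ so that $|\mathrm{II}(\dot\zeta,\dot\zeta)|\ge c$ on $[0,\tau_0]$. We write $o(\cdot)$ for estimates as $\varepsilon\to0$ with $A$ fixed. Use Lemma A.2 with $\lambda=\sqrt k$, so that $\sigma^2\lesssim\sqrt k$.

Apply Lemma F.1 to $\delta_t-\bar\delta_t$ and to $D_t^{-1/2}(\delta_t-\bar\delta_t)$, stopped when tracking fails or the tube is left. Suppose that both conclusions hold and that no stop occurs by time $T_*$. We derive a contradiction.

**Step I. Full speed forces the motion into the amplified subspace.** Put $w_t=\dot\zeta(kht)$. Lemma A.2(d) gives $\|\bar\delta_t\|_*^2=h\langle w_t,\bar\delta_t\rangle+o(h^2k)$. Since $\|u\|_*^2=|u|^2/k+(\kappa/k)|(I-P)u|^2$, this can be rewritten as
$$\frac1k|\bar\delta_t-khw_t|^2+\frac\kappa k|(I-P_t)\bar\delta_t|^2=-h\langle w_t,\bar\delta_t-khw_t\rangle+o(h^2k).$$
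All partial sums of $\bar\delta_t-khw_t$ are $o(1)$. Indeed, the tracking error is $o(1)$, the jumps total $O(Akd)$, and the martingale part is $O(\sqrt{\eta\Lambda})$.

The sequence $w_t$ has bounded variation, so summation by parts shows that the right-hand sides sum to $o(h)$. By Cauchy–Schwarz,
$$\sum_t|\bar\delta_t-khw_t|=o(1),\qquad\sum_t|(I-P_t)\bar\delta_t|=o(k^{-1/2}).\tag{13}$$

**Step II. Curvature forces it out.** Fix a small $\beta>0$. If phase $j$ has $n_j$ steps, consider its first $\lfloor\beta n_j\rfloor$ steps. Let $\ell_j=kh\lfloor\beta n_j\rfloor$, and let $u_j$ and $\tilde u_j$ be the sums of $\delta_t$ and $khw_t$ over this block. Since $Nkh=o(1)$, we have $\sum_j\ell_j\ge\beta\tau_0/2$.

The martingale parts of these blocks have total $\|\cdot\|_*$-norm
$$O\big(h\sqrt k\,\sigma\sqrt{\Lambda NT_*}\big)=O\big(\sqrt{A\eta\Lambda/k}\big)=o(k^{-1/2}).$$
Writing $P_j$ for the projector of phase $j$, (13) gives
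$$\sum_j|u_j-\tilde u_j|=o(1),\qquad\sum_j|(I-P_j)u_j|=o(k^{-1/2})=o(1/N).\tag{14}$$

The blocks with $|u_j-\tilde u_j|\le\beta\ell_j$ therefore have total length at least $\beta\tau_0/4$. On such a block, starting at time $s$, we have $u_j=\ell_j(w_s+O(\beta))$. For small $\beta$, (1) and (6) give
$$|(I-P_j)u_j|\ge c\ell_j^2-Cd\ell_j .$$
The sum over these blocks is at least $c\beta^2/N-Cd$. Since $d=o(1/N)$, this contradicts (14). ∎

## F Useful Inequalities

**Lemma F.1.** Consider at most $e^\Lambda$ martingale differences in $\mathbb R^p$, each of norm at most $J$. With probability at least $1-e^{-2\Lambda}$, every sum of $n$ consecutive differences is $O(J\sqrt{n\Lambda})$.

*Proof.* Apply the Azuma–Hoeffding inequality to each coordinate and interval, and take a union bound. ∎

**Lemma F.2.** Let $V_t$ be adapted, with $V_0\le W$. Suppose that, before a stopping time, $V_{t+1}\le V_t+Y_t$, where $|Y_t|\le J\le W$ and $\bar Y_t\le-\mu<0$ whenever $V_t\ge W$. The probability that $V$ reaches $3W$ within $T$ steps, and no later than the stopping time, is at most
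$$T^2\exp\big(-\mu W/(2J^2)\big).$$
The same holds if $V$ is reset at adapted times to values at most $W$.

*Proof.* Suppose that $V_t\ge3W$, and let $s<t$ be the last time with $V_s\le W$. Then $V_{s+1}\le2W$. The next $n=t-s-1$ centered increments $Y_i-\bar Y_i$ must sum to at least $W+n\mu$. By Azuma–Hoeffding, this has probability at most
$$\exp\Big(-\frac{(W+n\mu)^2}{8nJ^2}\Big)\le\exp\Big(-\frac{\mu W}{2J^2}\Big).$$
Take a union bound over $(s,t)$. ∎
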